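# On Finding Hubs with Sampling: Short Proofs by Blank Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

A hub is a point that belongs to unusually many k-nearest neighbor (kNN) lists of a data set. The SamHub algorithm of Dong et al. (2025) looks for hubs in a uniform sample of these lists. We give a short, self-contained proof of its main guarantee, with the original sample size. If a random list contains the hub with probability $p_1$, and any other given point with probability at most $p_2<p_1$, then $2\ln n/(\sqrt{p_1}-\sqrt{p_2})^2$ samples rank the hub first among the $n$ points with probability at least $1-1/n$. The proof uses no expectation, moment generating function or optimization. It reads Bhattacharyya's classical bound as an election with blank votes, and the only probability it computes is that no vote is blank. The same argument proves the guarantee for SamHub's validating step, given a candidate set that contains the hub and the hub's frequency.

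## Introduction

In high dimensions, a few points often occur in a large share of all kNN lists (Radovanović, Nanopoulos, and Ivanović 2010). Finding these *hubs* by brute force takes a quadratic number of distance computations. SamHub (Dong et al. 2025) avoids this cost by counting occurrences in $s$ sampled lists.

Its analysis has two theorems. The main one gives a sample size at which no other point overtakes the hub, and is proved by bounding an exponential moment and optimizing its parameter. The second shows that a fresh sample removes false candidates, and is proved from two quoted Chernoff bounds.

We prove both by comparing two elections. Regard each sampled list as a vote. Suppose the hub gets a vote with probability $p$, and a rival with probability $q<p$. Replace both probabilities by $\sqrt{pq}$. This frees exactly
$$p+q-2\sqrt{pq}=(\sqrt p-\sqrt q)^2$$
of the probability, which we give to a *blank* vote. Every sequence of votes on which the hub fails to win is now at least as likely as before, and it contains no blank. Failure is therefore no more likely than seeing no blank in $s$ trials. Apart from a union bound, this is the whole argument, and it explains the square roots in the sample size.

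## Related Works

The proof of the main theorem in Dong et al. (2025) follows the analysis of wedge sampling by Lorenzen and Pham (2020). The same exponent appears in mode estimation and plurality voting (Aeeneh, Zlatanov, and Yu 2023; Arnal, Cabannes, and Perchet 2024; Feng et al. 2026). The derivations we know in these areas use Chernoff's method or the longer method of types. The simplified proofs of Chernoff bounds by Kuszmaul (2025) and Har-Peled (2025) give up constant factors in the exponent, whereas the main theorem has an explicit constant.

The idea behind our proofs is classical. Bounding a likelihood by its geometric mean with a larger one is the Bhattacharyya bound of detection and coding theory (Bhattacharyya 1943; Kailath 1967). Inequality (1) below is that bound for a repetition code on a channel with errors and erasures. Sipser (2013, Lemma 10.5) also compares sequences one at a time to analyze a two-outcome majority vote. Comparing a binomial likelihood with the one at the threshold, as we do for the validating step, is the starting point of the encoding proof in Mulzer (2018, Section 3.4).

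We claim no new tail inequality. Our contribution is to treat the mass lost by the geometric mean as the probability of a blank, and to derive both SamHub guarantees from scratch in this way.

## Finding Hubs with SamHub

Let $\mathcal X=\{x_1,\dots,x_n\}$ with $n\ge2$. Each point has a fixed list of $k$ distinct nearest neighbors, and the distance measure plays no further role. The *frequency* $f_j$ is the number of lists that contain $x_j$, and $p_j=f_j/n$. We index the points so that $f_1\ge f_2\ge\dots\ge f_n$, and call $x_1$ the hub.

The *filtering step* draws $s$ points uniformly from $\mathcal X$ and computes their lists. The counter $f'_j$ is the number of these $s$ lists that contain $x_j$. The points with the $s$ largest counters form the candidate set $\mathcal C$.

As in the original proofs, the draws are independent. Sampling without replacement is covered at the end of the next section. We use the convention $0^0=1$.

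## Theoretical Analysis of SamHub

The following is Theorem 1 of Dong et al. (2025). They prove it for $k=1$ and defer larger $k$ to a supplement. The version below holds for every $k$, allows ties among non-hubs, and has a strict inequality in its conclusion.

**Theorem 1.** *Suppose $f_1>f_2$, and let $\delta=(\sqrt{p_1}-\sqrt{p_2})^2$. If $s\ge 2\ln n/\delta$, then with probability at least $1-1/n$ we have $f'_1>f'_j$ for all $j\ne1$.*

*Proof.* Let $k=1$ and fix $j\neq1$. Each draw is a vote for $x_1$, a vote for $x_j$, or neutral, with probabilities $p=p_1$, $q=p_j$ and $r=1-p-q$.

Consider a second election with $s$ independent draws, in which these three outcomes have probabilities $\sqrt{pq}$, $\sqrt{pq}$ and $r$. With the remaining probability $(\sqrt p-\sqrt q)^2\ge\delta$, a draw is blank.

Take any sequence of $a$ votes for $x_1$, $b\ge a$ votes for $x_j$, and $s-a-b$ neutral draws. It is at least as likely in the second election as in the first, because $q\le\sqrt{pq}$ gives
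$$p^aq^b=(pq)^a\,q^{b-a}\le(\sqrt{pq})^{a+b}.$$
No such sequence contains a blank, so
$$\mathbf{Pr}[f'_j\ge f'_1]\le\mathbf{Pr}[\text{no blank in the second election}]\le(1-\delta)^s.\tag{1}$$
This is at most $e^{-\delta s}\le1/n^2$, and a union bound over $j$ finishes the proof for $k=1$.

For $k>1$, count a list that contains both $x_1$ and $x_j$ as neutral. This subtracts the same amount from $p$ and $q$. It therefore preserves $p-q$ and cannot decrease $\sqrt p-\sqrt q=(p-q)/(\sqrt p+\sqrt q)$, so the same proof applies. □

**Remark.** Theorem 1 puts the hub in $\mathcal C$ with probability at least $1-1/n$. For $k=1$, membership in $\mathcal C$ needs no frequency gap. At most $s$ counters are positive, so $x_1\in\mathcal C$ as soon as it receives one vote. This fails with probability $(1-p_1)^s$, which is at most $1/n^2$ when $s\ge2\ln n/p_1$.

**Guarantees for the validating step.** Given $\mathcal C$, the hub frequency $f_1$ and $\epsilon\in(0,1)$, the *validating step* draws $s'$ fresh uniform points. Let $g_j$ be the number of their lists that contain $x_j$. The step returns
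$$\mathcal C'=\{x_j\in\mathcal C: g_j>s'\tau\},\qquad\text{where }\tau=(1-\epsilon/2)\,p_1.$$

The next result is Theorem 2 of Dong et al. (2025), where $k=1$, the hub is written $x_0$, and the sample size is given as $\Theta\big(\frac{n}{f_1\epsilon^2}\log n\big)$. They take $x_1\in\mathcal C$ from the filtering step. We state this hypothesis explicitly, since $\mathcal C'\subseteq\mathcal C$ makes it necessary.

**Theorem 2.** *Let $k\ge1$ and $\epsilon\in(0,1)$, and suppose $x_1\in\mathcal C$. If $s'\ge\frac{64\,n\ln n}{f_1\epsilon^2}$, then with probability at least $1-1/n$:*

- *the hub $x_1$ belongs to $\mathcal C'$;*
- *every point of $\mathcal C'$ has frequency at least $(1-\epsilon)f_1$.*

*Proof.* Call $x_j$ *misjudged* if $j=1$ and $g_j\le s'\tau$, or if $p_j<(1-\epsilon)p_1$ and $g_j>s'\tau$. By a union bound, it suffices to show that each point is misjudged with probability at most $1/n^2$. Fix a point with $j=1$ or $p_j<(1-\epsilon)p_1$, and put $p=p_j$. In both cases $p,\tau\le p_1$ and $|p-\tau|\ge\epsilon p_1/2$.

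A draw votes *yes* if its list contains $x_j$, and *no* otherwise. A sequence with $a$ yes votes has probability $L(p)$, where $L(u)=u^a(1-u)^{s'-a}$. On $(0,1)$ the derivative of $L$ has the sign of $a-s'u$, so $L$ increases as $u$ moves toward $a/s'$. If the sequence misjudges $x_j$, then $\tau$ lies between $p$ and $a/s'$. Hence $L(p)\le L(\tau)$, and so
$$L(p)\le\sqrt{L(p)L(\tau)}.$$

The right side is the probability of the same sequence in a second election, where yes has probability $\sqrt{p\tau}$, no has probability $\sqrt{(1-p)(1-\tau)}$, and the remaining probability $\beta$ goes to a blank. Since $\sqrt{(1-p)(1-\tau)}\le1-(p+\tau)/2$,
$$\beta\ge\frac{p+\tau}{2}-\sqrt{p\tau}=\frac{(p-\tau)^2}{2(\sqrt p+\sqrt\tau)^2}\ge\frac{\epsilon^2p_1}{32}.$$
The misjudging sequences contain no blank, so their total probability is at most $(1-\beta)^{s'}\le e^{-\beta s'}\le1/n^2$. □

**Sampling without replacement.** Both theorems also hold for a uniformly random subset of the stated size, provided that size is at most $n$. Only this extension uses an outside result, Maclaurin's inequality (Hardy, Littlewood, and Pólya 1952, Theorem 52): for $n$ nonnegative numbers and $1\le m\le n$, the average product of an $m$-element subset is at most the $m$-th power of their mean.

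In either proof, let $\beta$ be the blank probability and $m$ the sample size. For $y\in\mathcal X$, let $w(y)$ be the probability of $y$'s outcome in the second election divided by its probability in the first. The denominator is positive, because $y$ itself has that outcome. The mean of $w$ over $\mathcal X$ is at most $1-\beta$, and the proofs show that the product of $w$ over a failing sample is at least $1$. The fraction of failing $m$-subsets is thus at most the average product, which is at most $(1-\beta)^m$ as before.

## Comparison with the Earlier Proofs

For Theorem 1, the earlier proof exponentiates the difference of two counters and applies Markov's inequality. It then factors the expectation, evaluates each factor, and minimizes over a parameter $\lambda$. We replace these steps by the inequality $q\le\sqrt{pq}$ and the probability of seeing no blank.

The two proofs reach the same bound for a reason. When $q>0$, the ratio of a sequence's probabilities in our two elections is $e^{\lambda(b-a)}$ at the optimal $\lambda=\ln\sqrt{p/q}$. The simplification is that this parameter never has to be introduced and the moment never has to be computed.

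For Theorem 2, the earlier proof treats three failure events and quotes an upper-tail and a lower-tail Chernoff bound. Ours covers all cases with one estimate and quotes nothing. The theorem as published leaves its constant unspecified. Our factor $64\ln n$ is larger than the factor $12\ln(2n^2)$ that can be read off the original proof.

## Conclusion

Both SamHub guarantees follow from comparing the sample with an election that allows blank votes. The comparison gives the main theorem with its original constant, and the validation theorem with its original order of sample size, for every $k$ and every distance measure.
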